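# HOW MANY TIERS? THE HOP–EXCHANGE TRADE-OFF OF BYZANTINE-ROBUST TIERED GOSSIP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With $2n$ model exchanges, a trusted server can average $n$ models, $f\ge1$ of them corrupted, to squared error $O(f/n)$ times their variance. We determine what this accuracy costs when no node is trusted and $f$ is unknown. We study synchronous $h$-hop protocols whose schedule may use shared randomness but does not react to data or faults. A variance bound is known, and the adversary sees the schedule and corrupts at most a small constant times $n$ nodes. The server's accuracy must reach all honest participants except $f/2$ of them and, in expectation, about 5% more. For every fixed $h\ge3$, the optimal number of exchanges is $\Theta(n\lambda_h(n))$, where $\lambda_h$ is the inverse-Ackermann hierarchy. One hop needs $\Omega(n^2)$ exchanges and two need $\Omega(n\log n)$, whereas push–gossip–pull needs $\Theta(n\log\log n)$ and four or five hops need $\Theta(n\log^*n)$. We also obtain the tight cost for narrower prior ranges of $f$. Under standard smoothness, noise and heterogeneity assumptions, our protocols give all but $3f$ participants the server's error floor in non-convex training, once $f$ exceeds a logarithmic threshold.

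## 1 INTRODUCTION

Collaborative training repeats one operation: averaging models held by many devices. Federated Learning (FL) assigns it to a server (McMahan et al., 2017). This is cheap, and a server can also filter corrupted updates. If $f$ of the $n$ devices misbehave, its squared error is of order $f/n$ times the variance of the models, which is optimal (Karimireddy et al., 2022; Allouah et al., 2023). The server itself, however, must never fail.

Tiered Gossip Learning (TGL; Anonymous) replaces the server with a layer of relays. Leaves push to relays, relays gossip, and leaves pull. That work finds that three sparse stages mix much better per exchange than one flat stage, and its experiments show accuracy declining gradually as random relays are dropped. Its analysis assumes no faults and gives no lower bound. It leaves open whether the gossip stage is needed, whether more stages would help, and how cheaply an untrusted relay layer can replace a server.

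These questions share one tension. Accuracy at low cost requires relays that combine many models. Few such relays fit in the budget, so they are easy to target. A protocol that does not know $f$ must therefore offer fallbacks at every scale. We show that the number of hops determines how much wiring these fallbacks can share.

In the model of Section 2, our contributions are as follows:

1. We introduce *Multiscale Tiered Gossip* (MTG), a union of nested push–gossip–pull blocks. For fixed $h\ge3$, it gives most leaves the server's accuracy for every $f$ up to a small constant times $n$, with $O(n\lambda_h(n))$ exchanges. If $f$ is known, three hops and $O(n)$ exchanges suffice.

2. We prove matching lower bounds for all non-adaptive schedules, even with shared randomness, unbounded messages and only crash faults. In particular, the relay-gossip stage lowers the cost per leaf from $\Omega(\log n)$ to $\Theta(\log\log n)$.

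3. We prove convergence of non-convex training when the corrupted set changes every round. For polynomially many rounds and unknown $f\le n/\mathrm{polylog}\,n$, four hops and $O(n)$ exchanges per round give all but $3f$ leaves an error floor of order $(f+\log n)/n$.

## 2 BACKGROUND AND RELATED WORK

**Related Work.** Robust gossip on a fixed graph tolerates a number of Byzantine neighbors governed by the graph's connectivity (Gaucher et al., 2024). The closest learning result is RPEL (El Mrini et al., 2025), a flat protocol with $O(n\log n)$ exchanges per round when a constant fraction of nodes is faulty. Haeupler et al. (2025) give robust gossip algorithms for quantiles and bounded means. Touat et al. (2026) use cryptographic committees at polylogarithmic cost per node. Giving up on a few honest nodes in a sparse network goes back to Dwork et al. (1988).

The functions $\lambda_h$ describe the size of bounded-depth superconcentrators (Dolev et al., 1983; Alon & Pudlák, 1994; Pudlák, 1994) and of circuits encoding good codes (Gál et al., 2013; Drucker & Li, 2024). We borrow their recursion, which shrinks a problem, solves it with two fewer layers, and expands it again. Lemma A.7 is a randomized form of a lemma of Raz & Shpilka (2003). Our statistical tools are median-of-means (Nemirovski & Yudin, 1983; Hsu & Sabato, 2016), random bucketing (Karimireddy et al., 2022), and the selection rule of Lepski (1990).

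Connectivity alone does not yield an averaging protocol, since relays may lie, cannot see the fault pattern, and send one vector per exchange. Our contribution is to show that robust averaging obeys this hierarchy in both directions.

**Protocols.** There are $n$ leaves and any number of relays. Shared randomness, independent of the inputs, selects a *schedule*: a list of sender–receiver pairs for each of $h$ synchronous hops. Each entry is one *exchange*, and unscheduled messages are ignored. The *cost* $E$ is the largest possible number of exchanges. Nodes keep state between hops. Our protocols send one vector per exchange, while our lower bounds allow arbitrary messages.

**Inputs.** Leaf $i$ holds $x_i=v_i+\zeta_i\in\mathbb R^d$. The $v_i$ are deterministic with mean $\mu$, and the $\zeta_i$ are independent and centered. For a known $R>0$,
$$\mathrm{CD}(v):=\frac1n\sum_i\|v_i-\mu\|^2\le R^2,\qquad \mathbb E\|\zeta_i\|^2\le R^2. \tag{1}$$

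**Faults.** An adversary with budget $f$ sees the inputs and all randomness. It chooses at most $f$ nodes, leaves or relays, and controls their messages. A *crash* adversary only silences them from the start. Each honest leaf outputs a vector $y_i$.

**Graceful Degradation.** Let $3\le\ell\le f_0\le f_1$ be integers. A protocol is *$(C,\ell)$-graceful on $[f_0,f_1]$* if the following holds for every input satisfying (1), every integer $0\le f\le f_1$, and every adversary with budget $f$. The number $W$ of honest leaves with $\|y_i-\mu\|^2>CR^2\max(f,f_0)/n$ satisfies
$$\mathbb E\,(W-f/2)_+\le ne^{-\ell}. \tag{2}$$
The protocol is not told $f$. Some exceptions are unavoidable, because a leaf with at most $f$ neighbors can be isolated.

**The Hierarchy.** Logarithms are binary, and $\Phi^{(j)}$ is the $j$-fold iterate of $\Phi$. For integers $x\ge2$, put
$$\Phi_1(x)=x^2,\qquad\Phi_2(x)=2^x,\qquad\Phi_h(x)=\Phi_{h-2}^{(x)}(2)\quad(h\ge3).$$
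Each $\Phi_h$ is increasing, maps powers of two to powers of two, and satisfies $\Phi_h(x)\ge2x$. For $h\ge2$ we have $\Phi_h(x)\ge2^x$. For $h\ge3$ and $a\ge2$, define
$$\Lambda_h(a,b)=\min\{j\ge1:\Phi_{h-2}^{(j)}(\lceil a\rceil)\ge b\},\qquad\lambda_h(n)=\Lambda_h(2,n).$$
Changing $a$ or $b$ by a constant factor changes $\Lambda_h$ by $O(1)$. We have $\lambda_3(n)=\Theta(\log\log n)$, and both $\lambda_4(n)$ and $\lambda_5(n)$ are $\Theta(\log^*n)$.

## 3 DESIGN OF MULTISCALE TIERED GOSSIP (MTG)

Let $m$ be the largest power of two not exceeding $n/2$. In each round, $m$ distinct leaves are seated uniformly at random at the $m$ input ports of a fixed network. This is the protocol's only randomness.

The *median* of $z_1,\dots,z_D$ is a point $z_j$ around which the smallest ball containing more than half of the points has least radius. Missing messages are read as zero. If more than half of the points are within $r$ of $\mu$, that radius is at most $2r$ and the ball contains one of them. Hence
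$$\|\mathrm{median}-\mu\|\le3r. \tag{3}$$

A three-hop *block* with parameter $w$ works as follows.

**Stage 1: Push.** Each of $m/w^3$ relays averages its own $w^3$ ports.

**Stage 2: Gossip.** Each of $m/w^3$ further relays reads $O(w^3)$ of these averages. It forms median-of-means estimates at several resolutions and selects one by rule (4) below.

**Stage 3: Pull.** Each leaf takes the median of a constant number of Stage 2 values.

A block costs $O(n)$ exchanges and has the server's accuracy for $m/w^5\le f\le m/w^4$. Thus $O(\log\log n)$ blocks, run in parallel, serve all but the largest fault counts. Those are served by cascades of medians. With $h>3$ hops, Stage 2 becomes an $(h-2)$-hop network, and each block serves a much wider range.

**Selection.** Suppose a node has estimates $z_1,\dots,z_J$, where $z_k$ is meant for $f\in[g_{k-1},g_k]$ and $g_0<\dots<g_J$. It returns $z_i$ for the least $i$ such that
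$$\|z_i-z_k\|\le2c\rho\sqrt{g_{k-1}}\quad\text{for all }k>i. \tag{4}$$
Here $c$ is a constant and $\rho=\Theta(R/\sqrt n)$, both specified in Appendix A. An accurate but fragile estimate is thus accepted only when every sturdier estimate agrees with it.

---

**Algorithm 1** Training with MTG

**Input:** initial model $\theta_0$, step size $\gamma$, batch size $B$, radius $R$, rounds $T$

**for** $t=0,\dots,T-1$ **do**

1. Leaf $i$ computes a batch gradient $g^{(i)}$ at $\theta_t^{(i)}$ and sets $x_i=\theta_t^{(i)}-\gamma g^{(i)}$.
2. Draw a fresh seating and run all blocks and cascades on $x$.
3. Leaf $i$ sets $\theta_{t+1}^{(i)}$ to its selected estimate.

---

## 4 THEORETICAL ANALYSIS

Let $F_i$ be the loss of leaf $i$, let $F=\frac1n\sum_iF_i$, and let $\Delta_0=F(\theta_0)-\inf F$. Only the training theorem uses the following assumptions.

**Assumption 4.1** (Smoothness). Every $\nabla F_i$ is $L$-Lipschitz.

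**Assumption 4.2** (Bounded Stochastic Noise). Gradient samples are independent and unbiased, with variance at most $\sigma^2$.

**Assumption 4.3** (Bounded Heterogeneity). For all $\theta$, $\frac1n\sum_i\|\nabla F_i(\theta)-\nabla F(\theta)\|^2\le\mathcal H^2$.

**Theorem 4.4** (Upper Bound). *For every $h\ge3$ there is a constant $C_h$ with the following property. Whenever $3\le\ell\le f_0\le f_1\le n/C_h$, some $h$-hop protocol is $(C_h,\ell)$-graceful on $[f_0,f_1]$ and has cost at most*
$$C_h\,n\left(\Lambda_h(n/f_1,\,n/f_0)+\ell^{1/h}\right).$$
*The term $\ell^{1/h}$ can be dropped if $f_1\le n/\ell^{C_h}$. Each output is a function of the last-hop messages alone, and (2) still holds if $W$ counts the prescribed outputs of all $n$ leaves.*

**Theorem 4.5** (Lower Bound). *Fix integers $h,C\ge1$, and let $3\le f_0\le f_1\le n/(500C)$. Every $h$-hop protocol that is $(C,3)$-graceful on $[f_0,f_1]$, even only against crash adversaries, has cost*
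$$E=\begin{cases}\Omega(n^2/f_0),&h=1,\\ \Omega\big(n\log(2f_1/f_0)\big),&h=2,\\ \Omega\big(n\,\Lambda_h(n/f_1,n/f_0)\big),&h\ge3.\end{cases}$$
*The implied constants depend only on $h$ and $C$.*

**Corollary 4.6.** *Fix $h\ge3$ and an integer $C\ge C_h$. For $3\le f_0\le f_1\le n/(500C)$, the least cost of a $(C,3)$-graceful $h$-hop protocol on $[f_0,f_1]$ is $\Theta(n\Lambda_h(n/f_1,n/f_0))$. For the widest such range it is $\Theta(n\lambda_h(n))$.*

**Theorem 4.7** (Training). *Let Assumptions 4.1–4.3 hold, and put $\nu^2=\mathcal H^2+\sigma^2/B>0$. Run Algorithm 1 with $\gamma=1/L$, $R=2\gamma\nu$, and the protocol of Theorem 4.4 with $f_1\le n/(16C_h)$. In each round, let the adversary choose at most $f\le f_1/4$ nodes, control their messages and overwrite their models. With probability at least $1-nTe^{-\ell}$, there are sets $\mathcal G_t$ of at least $n-3f$ leaves such that*
$$\frac1T\sum_{t=0}^{T-1}\max_{i\in\mathcal G_t}\big\|\nabla F(\theta_t^{(i)})\big\|^2\le\frac{4L\Delta_0}{T}+40C_h\,\frac{\max(4f,f_0)}{n}\Big(\mathcal H^2+\frac{\sigma^2}{B}\Big).$$

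For a fixed set of Byzantine leaves, assigning them the average honest loss makes $F$ the usual honest objective. When $f\ge f_0$, the floor $\mathcal H^2f/n$ then matches the lower bound for a trusted server (Karimireddy et al., 2022).

Appendix A states the lemmas behind these theorems, and Appendix B gives all proofs.

## 5 COMPARISON

Table 1: Optimal cost at constant confidence when $f$ is unknown and may be a small constant times $n$.

| Hops | Pattern | Exchanges |
|---|---|---|
| 1 | flat gossip | $\Omega(n^2)$ |
| 2 | push–pull | $\Omega(n\log n)$ |
| 3 | push–gossip–pull | $\Theta(n\log\log n)$ |
| 4, 5 | nested relay tiers | $\Theta(n\log^*n)$ |

Prior knowledge of $f$ can remove the superlinear factor. Take $T$ polynomial in $n$ and $\ell=\Theta(\log n)$, and suppose $f_1\le n/\mathrm{polylog}\,n$ with a large enough exponent. Four hops then cost $O(n)$ with $f_0=\ell$. Three hops cost $O(n)$ whenever $n/f_0\le(n/f_1)^{O(1)}$.

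To reach an effective fault fraction $O(f/n)$, the analysis of RPEL prescribes order $(n^2/f)\log(nT)$ exchanges. At $f=\sqrt n$ this is $n^{3/2}\log n$, against $O(n)$ for MTG. When $f$ is a small constant times $n$, it is $n\log n$, against $O(n\log^{1/3}n)$ for three-hop MTG. The guarantees differ. RPEL serves every honest node against a fixed faulty set and needs no radius. MTG allows $3f$ exceptions but withstands a moving adversary that sees the schedule.

## 6 DISCUSSION

In this model, the gossip stage of TGL gives an exponential saving per leaf over every two-hop design. A fourth hop gives a further asymptotic saving, while a fifth gives none over the full range of $f$.

The results have limits. The constants are very large and depend on $h$, the tolerated fraction is far below one half, and we report no experiments. MTG needs a shared seating, a known radius, and some relays of high degree. The lower bounds do not cover schedules that react to faults. We have not matched the two-hop lower bound, and we do not claim that the term $\ell^{1/h}$ is necessary.

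## A APPENDIX – PROOF OUTLINE

For the upper bound, random seating makes group averages reliable at every scale (Lemma A.1). Sparse majority graphs carry them to the leaves (Lemmas A.2 and A.3). Two composition rules then drive the recursion (Lemmas A.4–A.6).

For the lower bound, a sparse schedule has a small cut that leaves few paths (Lemma A.7). Such a cut hides a shift of the mean from most leaves (Lemma A.8).

### A.1 Lemmas for the Upper Bound

Fix $h$, and put $A=2^{16}$ and $p=e^{-1}2^{-64^hA}$. Implied constants depend only on $h$.

Let $s\le m$ be powers of two. A *group* of size $s$ is one of the $m/s$ consecutive intervals of length $s$ that partition $\{1,\dots,m\}$. Given random vectors $u_1,\dots,u_m$, a group is *far* if its mean is more than $\rho\sqrt{m/s}$ from $\mu$. We call $u$ *$\rho$-regular* if any $t$ distinct groups of equal size are all far with probability at most $p^t$. The means of the groups of any one size are then $\rho$-regular too, with the same $\rho$.

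**Lemma A.1** (Seating). *Under (1), the vectors seated at $m\le n/2$ ports are $\rho$-regular with $\rho=KR/\sqrt m$, where $K=O(1)$.*

**Lemma A.2** (Majority Graphs). *Let $a\ge A$, $D\ge64$ and $N\le Ga^{D/64}$. There is a bipartite multigraph with $G$ senders and $N$ receivers, each of in-degree $D$, with the following property. For every set $Z$ of at most $G/a$ senders, at most $64|Z|/D$ receivers have a quarter or more of their edges from $Z$.*

A *net* on $m$ ports is a fixed protocol with $m$ input ports, some relays, and $m$ output ports. Input ports send only in the first hop, and output ports receive only in the last. A *fault pattern* consists of $f_{\rm in}$ input ports and $f_{\rm rel}$ relays that send arbitrary messages. Every other input port $i$ sends $u_i$.

A net *covers $[g,g']$ with constant $c$ and quality $q\ge1$* if, for every $\rho$-regular $u$, each output port $o$ has an event $\mathcal E_o$, determined by $u$, such that:

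- $\Pr(\mathcal E_o)\le c(e^{-q}+e^{-g})$.
- Every fault pattern with $f=f_{\rm in}+f_{\rm rel}\le g'$ has an *exceptional set* of at most $f_{\rm in}/q+f_{\rm rel}/8$ output ports. Every other output $o$ is within $c\rho\sqrt{\max(f,g)}$ of $\mu$ unless $\mathcal E_o$ occurs.

The property survives increasing $c$ or decreasing $g'$ or $q$.

A *cascade* has a power of two $G\in[2A,m]$ and degrees $D_1,\dots,D_j\ge512$, where $j\le h$ and $D_j\ge4\log(m/G)$. Layer $0$ consists of the $G$ group means of size $m/G$. Layers $1,\dots,j-1$ have $G$ relays each, and layer $j$ consists of the $m$ output ports. Layer $i$ is joined to layer $i-1$ by Lemma A.2 with $a=A$ and degree $D_i$, and its nodes take medians.

In the *direct* form, each node of layer $1$ reads whole groups and averages them itself, so there are $j$ hops. In the *relayed* form, one relay averages each group, so there are $j+1$ hops.

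**Lemma A.3** (Cascades). *A cascade in either form covers $[G/(2A),G/A]$ with constant $3^h\sqrt{2A}$ and quality $\prod_i(D_i/64)$.*

**Lemma A.4** (Merging). *Let $g_0<\dots<g_J$ be positive integers. Suppose $J$ nets have the same ports and disjoint relays, and the $i$-th covers $[g_{i-1},g_i]$ with constant $c$ and quality $q_i$. If $\sum_i1/q_i\le1/q\le1$, their union with rule (4) covers $[g_0,g_J]$ with constant $3c$ and quality $q$.*

**Lemma A.5** (Push and Pull). *Let $w\ge A$ be a power of two. Suppose a net on $m/w^3$ ports covers $[g,g']$ with constant $c$ and quality $q$, where $g'\le m/w^4$. Adding two hops and $513m$ exchanges gives a net on $m$ ports that covers $[g,g']$ with constant $4c$ and quality $q$.*

**Lemma A.6** (Recursion). *For each $1\le j\le h$ there is a constant $c_j$ with the following property. For every integer $q\ge1$ and all powers of two $a<b\le m$ with $a\ge(Aq)^{3^j}$, some $j$-hop net covers $[m/b,m/a]$ with constant $c_j$ and quality $q$. Its cost is $O(mqb\log b)$ for $j=1$, $O(mq\log^2b)$ for $j=2$, and $O(m\Lambda_j(a,b))$ for $j\ge3$.*

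### A.2 Lemmas for the Lower Bound

A *layered graph* of depth $h$ has layers $0,\dots,h$, with edges between consecutive layers. Its *terminals* are the vertices of layers $0$ and $h$. Given a set $U$ of terminals and a set $V$ of vertices, let $P$ count the directed paths from layer $0$ to layer $h$ that avoid $U\cup V$.

**Lemma A.7** (Path Cutting). *Fix $h\ge1$ and integers $2\le M\le a$. There is a random seed, whose law depends only on $(h,M,a)$, that determines a number $k\ge a$ with the following property. For every layered graph of depth $h$ with at most $E'$ edges, one can choose $U,V$ from the graph and the seed so that*
$$|V|\le E'/k,\qquad\mathbb E|U|\le E'/M,\qquad\mathbb E[P/k]\le E'/a.$$
*For an integer $\kappa_h$ depending only on $h$:*

*(i) if $h\ge3$, then $k\le\Phi_{h-2}^{(\kappa_hM)}(a)$;*

*(ii) if $M=a$, then $k\le\Phi_h^{(\kappa_h+1)}(a)$.*

The *graph of a schedule* has a vertex $(v,t)$, for $0\le t\le h$, whenever $v$ is a leaf or takes part in an exchange. It has a memory edge $(v,t-1)\to(v,t)$ for each such $v$, and an edge $(v,t-1)\to(v',t)$ for each exchange from $v$ to $v'$ in hop $t$. It has at most $E':=(2h+1)E+hn$ edges. Put $\varepsilon=1/(500C)$.

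**Lemma A.8** (Hiding). *Let $f_1\le\varepsilon n$. Suppose a seed, independent of the protocol's randomness, determines an integer $f\in[f_0,f_1]$. Suppose the seed and the schedule determine $U,V$ with $|V|\le f/2$. If*
$$\Pr\big(|U|\le\varepsilon n\ \text{ and }\ P\le\varepsilon n^2/f\big)\ge0.9,$$
*then the protocol is not $(C,3)$-graceful on $[f_0,f_1]$ against crash adversaries.*

## B COMPLETE PROOF

### B.1 Proof of Theorem 4.4

Let $c_*=3\max(c_h,3^h\sqrt{2A})$ and $q=\max(8,\ell+\lceil\ln(2c_*)\rceil)=O(\ell)$. Let $g$ be the least power of two that is at least $\max(f_0,q)$. Let $g'$ be the least power of two that is at least $\max(f_1,2g)$. Then $g=O(f_0)$ and $g'=O(f_1)$.

Put $a=m/g'$ and $b=m/g$. For large $C_h$ we have $a\ge A$. Let $a_*$ be the least power of two that is at least $(2Aq)^{3^h}$.

**Small fault counts.** If $\max(a,a_*)<b$, Lemma A.6 covers $[g,m/\max(a,a_*)]$ with quality $2q$, at cost $O(n\Lambda_h(n/f_1,n/f_0))$.

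**Large fault counts.** For each power of two $k$ with $a\le k<\min(a_*,b)$, use a direct $h$-hop cascade with $G=Am/k$. With $D=512q^{1/h}$, its degrees are
$$D_1=D_h=\lceil Dk^{-1/4}\rceil+512\log k,\qquad D_2=\dots=D_{h-1}=\lceil Dk^{3/4}\rceil.$$
By Lemma A.3 it covers $[m/(2k),m/k]$ with quality at least $8^hqk^{1/4}$, since $h\ge3$. The reciprocals of these qualities sum to at most $1/(2q)$.

The cascade costs $mD_1+(h-2)GD_2+mD_h=O(m(Dk^{-1/4}+\log k))$. Summing over $k$ gives $O(m(D+\log^2a_*))=O(n\ell^{1/h})$. If $f_1\le n/\ell^{C_h}$ and $C_h$ is large, then $a\ge a_*$ and none of these cascades is needed.

**Assembly.** By Lemma A.4, the union covers $[g,g']$ with constant $c_*$ and quality $q$. Lemma A.1 supplies its regular input. Since $n<4m$, we can assign every leaf to an output port with at most four leaves per port. Each leaf receives that port's messages and applies its rule.

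At most $f/8$ ports, hence at most $f/2$ leaves, are exceptional. Each event $\mathcal E_o$ has probability at most $2c_*e^{-q}\le e^{-\ell}$. Every non-exceptional leaf whose event does not occur has squared error at most $c_*^2K^2R^2\max(f,g)/m$. For large $C_h$ this is at most $C_hR^2\max(f,f_0)/n$, which proves (2). ∎

### B.2 Proof of Theorem 4.5

Suppose first that $E\le\varepsilon n/4$. Let $U$ contain both terminals of each node that takes part in an exchange, and take $V=\emptyset$ and $f=f_0$. Then $|U|\le\varepsilon n$ and $P\le n\le\varepsilon n^2/f$, contradicting Lemma A.8. Hence $E=\Omega(n)$ and $E'=O(E)$, so it suffices to bound $E'$.

**One hop.** Take $U=V=\emptyset$ and $f=f_0$. Since $P\le E'$, Lemma A.8 forces $E'>\varepsilon n^2/f_0$.

**Two hops.** We use a degree-sequence argument in the style of Pudlák (1994). We may assume $J=\lfloor\log(f_1/f_0)\rfloor\ge1$. Let $d_1\ge d_2\ge\cdots$ be the total degrees in the middle layer, padded with zeros. Choose $g$ uniformly from $f_0,2f_0,\dots,2^{J-1}f_0$. Put $f=2g$ and $U=\emptyset$, and let $V$ hold the (at most) $g$ middle vertices of largest degree. Then
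$$P\le\sum_{i>g}d_i^2\le\sum_{g'=g,2g,4g,\dots}g'd_{g'}^2,\qquad\text{so}\qquad\sqrt{gP}\le\sum_{g'=g,2g,4g,\dots}\sqrt{g/g'}\;g'd_{g'}.$$
Since $g'd_{g'}\le2\sum_{g'/2<i\le g'}d_i$, summing over $g$ gives $\mathbb E\sqrt{gP}\le8E'/J$. With probability at least $0.9$, therefore, $\sqrt{gP}\le80E'/J$. Lemma A.8 forces $80E'/J>n\sqrt{\varepsilon/2}$.

**Three or more hops.** Write $E'=Dn$, so $D\ge1$. Apply Lemma A.7 with $M=\lceil20D/\varepsilon\rceil$ and $a=M^2\lceil n/f_1\rceil$. Because $M^2\le2^{2M}$ and $\Phi_{h-2}$ at least doubles its argument,
$$k\le\Phi_{h-2}^{((\kappa_h+2)M)}(\lceil n/f_1\rceil).$$
Suppose $(\kappa_h+2)M<\Lambda_h(n/f_1,n/f_0)$. Then $k<n/f_0$ always. Put $f=2\lceil E'/k\rceil$. We have $|V|\le f/2$ and
$$f_0\le f\le4E'/k\le4Dn/a\le f_1.$$
Moreover, $\mathbb E|U|\le\varepsilon n/20$ and $\mathbb E[Pf]\le4D^2n^2/a\le\varepsilon n^2/20$. Markov's inequality and Lemma A.8 give a contradiction. Thus $M$, and hence $D$, is $\Omega(\Lambda_h(n/f_1,n/f_0))$. ∎

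### B.3 Proof of Theorem 4.7

Put $r^2=C_hR^2\max(4f,f_0)/n$, so that $r\le R/4$. We construct points $z_t$ and sets $\mathcal G_t$ of at least $n-3f$ leaves with $\|\theta_t^{(i)}-z_t\|\le r$ on $\mathcal G_t$. Start with $z_0=\theta_0$ and all leaves.

Condition on the history before round $t$. The map $\psi_i(\theta)=\theta-\gamma\nabla F_i(\theta)$ is $2$-Lipschitz. For $i\in\mathcal G_t$, let $v_i=\psi_i(\theta_t^{(i)})$ and let $\zeta_i$ be the noise in its update. For every other leaf, let $v_i=\psi_i(z_t)$ and $\zeta_i=0$, and regard that leaf as corrupted. At most $4f$ nodes are now corrupted.

In both cases $\|v_i-\psi_i(z_t)\|\le2r$. Hence $\sqrt{\mathrm{CD}(v)}\le\gamma\mathcal H+2r\le R$. Also $\mathbb E\|\zeta_i\|^2\le\gamma^2\sigma^2/B\le R^2$, so (1) holds.

Let $z_{t+1}$ be the mean of the $v_i$. By Theorem 4.4 with budget $4f$, at most $2f$ prescribed outputs are more than $r$ from $z_{t+1}$, except with probability $ne^{-\ell}$. The adversary overwrites at most $f$ further models. This gives $\mathcal G_{t+1}$, and a union bound covers all rounds.

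We have $z_{t+1}=z_t-\gamma\nabla F(z_t)+e_t$ with $\|e_t\|\le2r$. Smoothness and $\gamma=1/L$ give
$$F(z_{t+1})\le F(z_t)-\tfrac\gamma2\|\nabla F(z_t)\|^2+\tfrac1{2\gamma}\|e_t\|^2.$$
Summing yields $\frac1T\sum_t\|\nabla F(z_t)\|^2\le2L\Delta_0/T+4L^2r^2$. On $\mathcal G_t$ we have $\|\nabla F(\theta_t^{(i)})\|^2\le2\|\nabla F(z_t)\|^2+2L^2r^2$. The total is $4L\Delta_0/T+10L^2r^2$, which is the stated bound. ∎

### B.4 Proof of Lemma A.1

We use two published inequalities.

- For a continuous convex function of a sum of vectors drawn from a finite population, the expectation without replacement is at most the expectation with replacement (Hoeffding, 1963; Gross & Nesme, 2010).
- For independent centered Hilbert-space vectors $Y_i$ and $\eta>0$, we have $\mathbb E\cosh(\eta\|\sum_iY_i\|)\le\prod_i\mathbb E(e^{\eta\|Y_i\|}-\eta\|Y_i\|)$ (Pinelis & Sakhanenko, 1985).

Scale so that $R=1$, and put $\xi_i=v_i-\mu$. Reveal the $t$ groups of size $s$ in turn, with their noises. Let $Q_j$ be the sum of the $\xi_i$ over the first $j$ groups. At least $n/2$ leaves always remain.

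Conditionally, the sum of $x_i-\mu$ over group $j+1$ has mean $-sQ_j/(n-js)$ and variance at most $2s+s$. If $\|Q_j\|\le Kn/(4\sqrt s)$, this mean has norm at most $K\sqrt s/2$. The group is far when the sum has norm above $K\sqrt s$, which by Chebyshev's inequality then has probability at most $12/K^2$.

To control $Q_j$, let $\xi_i'=\xi_i$ if $\|\xi_i\|\le\sqrt s$, and $\xi_i'=0$ otherwise. Then $\sum_i\|\xi_i-\xi_i'\|\le n/\sqrt s$, so the mean $\bar\xi'$ has norm at most $1/\sqrt s$. Thus $Q_j$ is within $2n/\sqrt s$ of the corresponding sum $Q_j'$ of the vectors $\xi_i'-\bar\xi'$.

These vectors are centered, have norm at most $2\sqrt s$, and have mean square at most $1$. Take $\eta=1/(2\sqrt s)$. The two inequalities, with $e^y-y\le1+y^2$ on $[0,1]$, give $\mathbb E\cosh(\eta\|Q_j'\|)\le e^{n/(4s)}$. For $K>10$, therefore,
$$\Pr\big(\|Q_j\|>Kn/(4\sqrt s)\big)\le2e^{-(K/8-5/4)n/s}.$$
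Since $t\le n/s$ and $2t\le2^t$, all $t$ groups are far with probability at most $(12/K^2)^t+(2e^{5/4-K/8})^t$. For large $K$ this is at most $p^t$. ∎

### B.5 Proof of Lemma A.2

Choose the sender of each edge independently and uniformly. Fix $1\le t\le G/a$, and put $y=G/t\ge a$ and $k=\lfloor64t/D\rfloor+1$. The probability that some $t$ senders supply a quarter of the edges of each of $k$ receivers is at most
$$(ey)^t\,(eN/k)^k\,(2^Dy^{-D/4})^k.$$
Here $t<kD/64$ and $N/k\le(N/G)\,yD/64\le y^{2D/64}D/64$. Also $e^{D/64}\cdot eD/64\le2^D$ and $4^D\le y^{8D/64}$. The probability is thus at most
$$(4^Dy^{-13D/64})^k\le y^{-5kD/64}\le A^{-5t}.$$
The sum over $t\ge1$ is less than one. ∎

### B.6 Proof of Lemma A.3

Call a group *spoiled* if it contains a faulty port or its averaging relay is faulty. Call a later node spoiled if it is faulty or at least a quarter of its edges come from spoiled nodes. Let $Z_i$ be the spoiled set in layer $i$, and let $\varphi_i$ count the faulty relays there. Lemma A.2 gives, by induction,
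$$|Z_0|\le f_{\rm in}+\varphi_0,\qquad|Z_i|\le\varphi_i+64|Z_{i-1}|/D_i.$$
The lemma applies at each step because these bounds never exceed $f\le G/A$. The exceptional set $Z_j$ thus has size at most $f_{\rm in}/q+f_{\rm rel}/8$, where $q=\prod_i(D_i/64)$.

Call a group *unlucky* if it is far. Call a later node unlucky if at least a quarter of its edges come from unlucky nodes. This depends only on $u$. Let $\mathcal E_o$ be the event that $o$ is unlucky.

A node that is neither spoiled nor unlucky has more than half of its edges from nodes of the same kind. By (3), such a node in layer $i$ is within $3^i\rho\sqrt G$ of $\mu$, as required.

Suppose $o$ is unlucky. Let $S_j=\{o\}$, and let $S_{i-1}$ be the unlucky in-neighbors of $S_i$. Lemma A.2 gives $|S_{i-1}|\ge\min(D_i|S_i|/64,\,G/A)$. Hence $|S_0|\ge t:=\min(q,G/A)$.

The port $o$ has at most $\min(64^jq,G)\le64^hAt$ ancestors in layer $0$. A union bound over their subsets gives
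$$\Pr(\mathcal E_o)\le2^{64^hAt}p^t=e^{-t}\le e^{-q}+e^{-G/(2A)}.\qquad∎$$

### B.7 Proof of Lemma A.4

Let $\mathcal E_o$ be the union of the $J$ events. Since $xe^{-x}$ decreases for $x\ge1$, we have $\sum_ie^{-q_i}\le\sum_i(q/q_i)e^{-q}\le e^{-q}$. Also $\sum_ie^{-g_{i-1}}\le2e^{-g_0}$. This gives the probability bound.

Let $f'=\max(f,g_0)$, and choose $i_*$ with $g_{i_*-1}\le f'\le g_{i_*}$. Unite the exceptional sets of the nets $k\ge i_*$. Their relays are disjoint, so the union has at most $f_{\rm in}/q+f_{\rm rel}/8$ ports.

Consider any other port whose event does not occur. There $z_{i_*}$ is within $c\rho\sqrt{f'}$ of $\mu$, and $z_k$ is within $c\rho\sqrt{g_{k-1}}$ for $k>i_*$. So $i_*$ passes test (4). Any smaller index that passes has its estimate within $2c\rho\sqrt{g_{i_*-1}}$ of $z_{i_*}$. In both cases the error is at most $3c\rho\sqrt{f'}$. ∎

### B.8 Proof of Lemma A.5

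Make each inner input port a relay that averages one group of size $w^3$. Its fault-free value is a group mean, so the inner input is $\rho$-regular. Make each inner output port a relay as well. Join these to the $m$ new output ports by Lemma A.2 with $a=w$ and $D=512$, and take medians.

Regard an inner input port as faulty if its relay or a port in its group is faulty. The inner net then has at most $f$ faults. Let $Z$ contain the inner output ports that are exceptional or faulty. Then
$$|Z|\le f_{\rm in}/q+f_{\rm rel}\le f\le(m/w^3)/w.$$
Declare a new output port exceptional if at least a quarter of its edges come from $Z$. At most $|Z|/8$ ports are exceptional.

Let $\mathcal E_o$ be the event that at least a quarter of the edges of $o$ come from inner ports whose events occur. Markov's inequality bounds its probability by $4c(e^{-q}+e^{-g})$. If $o$ is not exceptional and $\mathcal E_o$ does not occur, more than half of its received values are accurate, and (3) applies. ∎

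### B.9 Proof of Lemma A.6

**Base cases.** For each power of two $k\in[a,b)$, take a cascade with $G=Am/k$ and the single degree $D=512q\log b$. It covers $[m/(2k),m/k]$ with quality $8q\log b$. The direct form has one hop and costs $mDk/A$. The relayed form has two hops and costs $m+mD$. There are at most $\log b$ values of $k$, so Lemma A.4 proves the cases $j=1,2$.

**Inductive step.** Let $j\ge3$, $\Phi=\Phi_{j-2}$ and $\beta=3^{j-2}$. Put $a_1=a$. While $a_i<b$, let $w_i$ be the largest power of two with $w_i^4\le a_i$, and set
$$a_{i+1}=\min\{b,\ w_i^3\Phi(w_i)\},\qquad q_i=2^iq.$$
We have $w_i>a_i^{1/4}/2$, and so $w_i^3\Phi(w_i)\ge w_i^5\ge a_i^{9/8}$. While $a_i<b$, it follows that $a_i\ge(Aq)^{9\beta}2^{4\beta(i-1)}$, and hence $w_i\ge(Aq_i)^\beta$.

Apply the induction hypothesis on $m/w_i^3$ ports with quality $q_i$, lower parameter $w_i$, and upper parameter $a_{i+1}/w_i^3\le\Phi(w_i)$. This net covers $[m/a_{i+1},m/w_i^4]$. Its cost per port is

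- $O(q_iw_i^2\log w_i)$ if $j=3$;
- $O(q_iw_i^2)$ if $j=4$;
- $O(\Lambda_{j-2}(w_i,\Phi_{j-2}(w_i)))=O(w_i)$ if $j\ge5$.

Since $q_i\le w_i^{1/3}$, each is $O(w_i^3)$. Lemma A.5 therefore gives a $j$-hop block of cost $O(m)$ that covers $[m/a_{i+1},m/a_i]$. Lemma A.4 merges the blocks with constant $12c_{j-2}$ and quality $q$.

It remains to count the blocks. The following estimates hold until $b$ is reached. If $j=3$, then $(9/8)^6>2$ gives $a_{i+6}\ge\Phi(a_i)$. If $j\ge4$, then $a_{i+1}\ge2^{w_i}$, so $w_{i+1}\ge2^{w_i/4}/2\ge(2w_i)^4\ge a_i$ and $a_{i+2}\ge\Phi(a_i)$. There are thus at most $6\Lambda_j(a,b)$ blocks. ∎

### B.10 Proof of Lemma A.7

For $h=1$, take $k=a$ and $U=V=\emptyset$.

For $h=2$, take $k=a2^i$ with $i$ uniform in $\{0,\dots,2a-1\}$. Let $U=\emptyset$, and let $V$ hold the middle vertices of total degree above $k$. Then $|V|\le E'/k$ and $P\le\sum_{\deg v\le k}(\deg v)^2$, summed over middle vertices. The sum of $P/k$ over all $i$ is at most $2E'$, so $\mathbb E[P/k]\le E'/a$. Finally, $k\le2^{3a}\le\Phi_2^{(3)}(a)$.

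For $h\ge3$, let $\Gamma=\Phi_{h-2}^{(\kappa_{h-2}+1)}$, $a_0=a$ and $a_{i+1}=\Gamma(2a_i^3)$. Choose $i$ uniformly from $\{0,\dots,2M-1\}$.

The *outer degree* of a vertex in layer $1$ or $h-1$ is its number of edges to terminals. Outer degrees sum to at most $E'$. Call such a vertex *light* if its outer degree is at most $a_i$, *heavy* if it exceeds $a_{i+1}$, and *medium* otherwise.

Delete the terminals and the medium and heavy vertices. Apply the induction hypothesis to the remaining graph of depth $h-2$, with both parameters equal to $2a_i^3$. This gives $k'\in[2a_i^3,a_{i+1}]$, sets $U',V'$, and a path count $P'$.

Put $k=k'/2\ge a$. Let $V$ consist of $V'$ and the heavy vertices. Let $U$ contain the terminals adjacent to a medium vertex or to $U'$. Then $|V|\le E'/k'+E'/a_{i+1}\le E'/k$. A vertex is medium for at most one $i$, and the vertices of $U'$ are light, so
$$\mathbb E|U|\le\frac{E'}{2M}+\mathbb E\Big[a_i\,\frac{E'}{2a_i^3}\Big]\le\frac{E'}M.$$
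Every surviving path extends one of the $P'$ inner paths, and each of those has at most $a_i^2$ extensions. Hence $\mathbb E[P/k\mid i]\le2a_i^2E'/(2a_i^3)\le E'/a$.

For $x\ge2$ we have $2x^3\le\Phi_{h-2}^{(2)}(x)$. So $k\le a_{2M}$ gives (i) with $\kappa_h=2(\kappa_{h-2}+3)$. If $M=a$, then $a\le\Phi_{h-2}^{(a)}(2)$ gives $k\le\Phi_h((\kappa_h+1)a)\le\Phi_h^{(\kappa_h+1)}(a)$, which is (ii). ∎

### B.11 Proof of Lemma A.8

Identify $U$ and $V$ with the nodes that their vertices represent. Given the seed, draw a uniform set $S$ of $t=5Cf\le n/100$ leaves, independently of the protocol's randomness. Consider two noiseless inputs:

- In the first, every leaf holds $0$.
- In the second, each leaf in $S$ holds one fixed vector of norm $R\sqrt{n/t}$, and the rest hold $0$.

Both satisfy (1). Their means differ by $R\sqrt{5Cf/n}>2R\sqrt{Cf/n}$, so no output is accurate for both.

Use the same adversary and the same protocol randomness on both inputs. If $|S\cap U|\le f/2$, the adversary crashes $V\cup(S\cap U)$. Otherwise it does nothing.

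When the adversary acts, call a leaf *blind* if it is honest, lies outside $U$, and is not reached from $S$ by any of the $P$ surviving paths. A difference between the two runs can travel only along a path that starts in $S$ and avoids crashed nodes. Such a path starts outside $U$ and avoids $V$. A blind leaf therefore gives the same output in both runs and errs in at least one.

Condition on a seed and a schedule with $|U|\le\varepsilon n$ and $P\le\varepsilon n^2/f$. By Markov's inequality, the adversary fails to act with probability at most $2\varepsilon t/f=0.02$. The expected number of leaves reached from $S$ is at most $Pt/n\le0.01n$. At most $2\varepsilon n$ leaves are crashed or lie in $U$. So at least $0.96n$ leaves are blind in conditional expectation, and at least $0.86n$ unconditionally.

Now fix the seed and $S$ instead. This fixes $f$, both inputs, and the adversary's strategy. If the protocol were graceful, (2) would bound the expected number of errors in each run by $f/2+ne^{-3}<0.06n$. The two runs together would have fewer than $0.12n$ errors in expectation, a contradiction. ∎
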